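# Optimal Recovery of the Knots and Scaling Factors of a Fractal Interpolation Function from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A fractal curve fitted to data depends on its knots and vertical scaling factors, which are usually set by hand or by numerical search. We find how accurately noisy data determine them. The regression function is a fractal perturbation, built from a known number of affine maps, of an unknown function in a Hölder ball of order $\gamma\ge1$. The unknown knot spacings $a_i$ and scaling factors $s_i$ range over a compact set on which $0<|s_i|<1$ and $\sum s_i^2/a_i>1$. Near every parameter whose curve is not itself $\gamma$-smooth, we prove a stability inequality for the inverse problem, with sharp exponents $H<1<\kappa$ given by two explicit equations. Such a curve arises from only finitely many parameters, and the parameter is unique on an open dense set. On this set, a refinement of the Nadaraya–Watson estimator recovers the knots at the rate $n^{-1/(2H)}$ and the scaling factors at the rate $n^{-1/(2\kappa)}$, from $n$ observations with uniform random design and errors of bounded variance. For Gaussian errors both rates are locally minimax. When $\sum|s_i|>1$, the second is also the locally minimax rate for the box dimension of the graph.

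**Keywords:** fractal interpolation; inverse problem; Nadaraya–Watson estimator; minimax rate; box dimension

## 1. Introduction

Fractal interpolation functions (FIFs), introduced by Barnsley [1], describe an irregular curve by a regular function and finitely many numbers, the knots and the vertical scaling factors. These numbers govern the fine structure of the curve, including its dimension. Fractal curve fitting therefore depends on whether they can be learned from data.

Luor and Liu [2] brought FIFs into kernel regression by forming a fractal perturbation of the Nadaraya–Watson estimator. Their knots and scaling factors are chosen beforehand, and their bound on the mean squared error tends to zero only if the scaling factors do. This leaves open whether the data determine these parameters, and with what accuracy.

Algorithms for the inverse problem go back to Mazel and Hayes [3]. Wavelet methods were proposed in [4–6], and least squares was used in [7]. Barnsley and Vince [8] noted that different iterated function systems may generate the same graph, and proved in several cases that such systems have the same fractal continuations. Perturbation bounds for the forward problem can be found in [9]. In statistics, rates faster than $n^{-1/2}$ are classical for the location of a cusp of known shape [10,11], and the optimal rate for the Hurst index of a noisy fractional Brownian motion was found in [12]. We know of no earlier sharp stability estimate or minimax rate for the knots and scaling factors of a FIF.

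The purpose of this paper is to obtain both when the knots, the scaling factors and the perturbed function $u\in C^\gamma$ are all unknown. Let $a_i$ be the knot spacings, and assume that $0<|s_i|<1$ and $\sum s_i^2/a_i>1$. Define $H\in(0,1)$ and $\kappa>1$ by

$$\sum_{i=1}^N s_i^2\,a_i^{1-2H}=1,\qquad \sum_{i=1}^N |s_i|^{2\kappa}\,a_i^{1+2\gamma-2\gamma\kappa}=1. \tag{1}$$

Near a FIF that is not in $C^\gamma$, moving the knots by $\eta$ and the scaling factors by $\delta$ moves the function by at least $c(\eta^H+\delta^\kappa)$ in $L^2$, even if $u$ is readjusted within a Hölder ball (Theorem 1). A suitable readjustment attains this order (Theorem 2). In a compact parameter set, such a FIF has finitely many representations, and generically only one (Theorem 3). For uniform random design, the optimal rates are $n^{-1/(2H)}$ for the knots and $n^{-1/(2\kappa)}$ for the scaling factors, with no logarithmic factors (Theorems 4 and 5). The first rate is always faster than $n^{-1/2}$ and the second is always slower.

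We fix $I=[0,1]$, an integer $N\ge2$, and $\gamma=r+\alpha\ge1$ with $r$ an integer and $0<\alpha\le1$. Let $[g]_\gamma$ be the $\alpha$-Hölder seminorm of $g^{(r)}$, and give $C^\gamma[I]$ the norm $\|g\|_\gamma=\|g\|_\infty+[g]_\gamma$. Thus $\gamma=1$ means Lipschitz continuity. The ball $B_R=\{\|u\|_\gamma\le R\}$ carries the uniform topology, in which it is compact. We write $\mathcal P$ for the polynomials of degree at most $r$ and $|\cdot|$ for the maximum norm of a vector. Positive constants $c,C$ may change from line to line.

## 2. Fractal Perturbations and Their Exponents

Let $0=x_0<x_1<\dots<x_N=1$, $a_i=x_i-x_{i-1}$ and $L_i(t)=x_{i-1}+a_it$. Put $x=(x_1,\dots,x_{N-1})$ and $s=(s_1,\dots,s_N)$. Let $\Xi$ be the open set of all $\xi=(x,s)$ such that

$$0<|s_i|<1\quad(i=1,\dots,N),\qquad \sum_i s_i^2/a_i>1 .$$

By the Cauchy–Schwarz inequality, the last condition follows from the usual condition $\sum|s_i|>1$ for a graph of dimension greater than one.

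Let $u\in C^\gamma[I]$, and let $p$ be the linear polynomial that agrees with $u$ at $0$ and $1$. As in [2], the fractal perturbation of $u$ with parameter $\theta=(\xi,u)$ is the unique continuous function $f=f_\theta$ satisfying

$$f\circ L_i=s_if+q_i,\qquad q_i=u\circ L_i-s_ip,\qquad i=1,\dots,N. \tag{2}$$

**Definition 1.** *A parameter $\theta\in\Xi\times C^\gamma[I]$ is rough if $f_\theta\notin C^\gamma[I]$.*

For a word $w=i_1\cdots i_k$ of length $|w|=k\ge0$, put $L_w=L_{i_1}\circ\dots\circ L_{i_k}$ and $I_w=L_w(I)$. For any vector $\nu$, put $\nu_w=\nu_{i_1}\cdots\nu_{i_k}$. An *antichain* is a set of words none of which is a prefix of another. Its intervals have disjoint interiors, and $\sum\nu_w\le1$ over it for every probability vector $\nu$. The last inequality also holds if no word is a suffix of another.

Extend $v=u-p$ and $h=f-p$ by zero outside $I$. On functions vanishing outside $(0,1)$, the operator $Ag=\sum_is_i\,g\circ L_i^{-1}$ has norm at most $\rho=\max|s_i|$ in both $L^2$ and $L^\infty$. Equation (2) says that $h=v+Ah$, so

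$$h=\sum_{k\ge0}A^kv=\sum_w s_w\,v\circ L_w^{-1}. \tag{3}$$

Hence $f_\theta$ is linear in $u$ and continuous in $\theta$ for the uniform norm. Since $f$ and $u$ agree at $0$ and $1$, the identity $v=h-Ah$ shows that *$\xi$ and $f$ determine $u$*. The function $A^kv$ has supremum at most $C\rho^k$ and Lipschitz constant at most $C(\min a_i)^{-k}$. Therefore, on compact subsets of $\Xi\times B_R$, the functions $f_\theta$ are uniformly bounded and uniformly Hölder continuous with some exponent $\beta\in(0,1/2]$.

Primes will always refer to a second parameter. Since $|L_i-L_i'|\le|x-x'|$ on $I$, induction gives

$$\sup_I|L_w-L_w'|\le \frac{|x-x'|}{1-\max a_i}\qquad\text{for all }w. \tag{4}$$

Put $Z_i=|s_i|a_i^{-\gamma}$. Iterating (2), we obtain

$$F_w:=\frac{f\circ L_w}{s_w}=f+\sum_{iy}\frac{q_i\circ L_y}{s_is_y},\qquad \Big[\frac{q_i\circ L_y}{s_is_y}\Big]_\gamma\le\frac{C}{Z_y}, \tag{5}$$

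where $iy$ runs over the nonempty suffixes of $w$.

Equations (1) say that

$$\mu_i=s_i^2a_i^{1-2H},\qquad \pi_i=a_is_i^2Z_i^{2\kappa-2}$$

are probability vectors. The first sum in (1) increases with $H$, is below $1$ at $H=0$, and is above $1$ at $H=1$. The second is convex in $\kappa$ and below $1$ at $\kappa=1$. It tends to infinity, because some $|s_i|>a_i$ and hence some $Z_i>1$. Thus $H$ and $\kappa$ are unique, and they depend smoothly on $\xi$. If $\gamma>1$, the second sum at $\kappa=\gamma/(\gamma-1)$ equals $\sum a_i(s_i^2/a_i^2)^\kappa$, which exceeds $1$ by Jensen's inequality. Therefore

$$(\kappa-1)(\gamma-1)<1. \tag{6}$$

The equation for $H$ is familiar from the regularity theory of self-similar functions [13]. The one for $\kappa$ is a Cramér condition of the kind used in [14].

Some $Z_i$ may be less than $1$, so the sum in (5) is not controlled for all words. Given $\lambda>1$ and $K\ge1$, call $w$ *good* if $Z_y\ge\lambda^{|y|}/K$ for every suffix $y$ of $w$. For $0<\ell<1<z$, define

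$$W_1(\ell)=\{w\text{ good}: a_w\le\ell,\ a_y>\ell\text{ for all proper suffixes }y\},$$
$$W_2(z)=\{w\text{ good}: Z_w\ge z,\ Z_y<z\text{ for all proper suffixes }y\}.$$

In each family, no word is a suffix of another.

**Lemma 1.** *Let $\nu$ be a probability vector with $\sum\nu_iZ_i^{-b}<1$ for some $b>0$. If $\lambda$ is close enough to $1$ and $K$ is large enough, then each of the two families satisfies*

$$\sum_w\nu_w\ge\tfrac34,\qquad \sum_w\chi_{I_w}\le C\quad\text{a.e.}$$

*Moreover, $c\ell\le a_w\le\ell$ and $|w|\le C\log(2/\ell)$ on $W_1(\ell)$, while $z\le Z_w\le Cz$ and $|w|\le C\log(2z)$ on $W_2(z)$. All constants can be kept fixed under small changes of $\xi$ and $\nu$.*

**Proof.** Choose $\lambda>1$ with $\Gamma=\lambda^b\sum\nu_iZ_i^{-b}<1$. Let $\omega_1,\omega_2,\dots$ be independent letters with law $\nu$. By Markov's inequality, the probability that $Z_{\omega_k\cdots\omega_1}<\lambda^k/K$ is at most $K^{-b}\Gamma^k$. So, for large $K$, all the words $\omega_k\cdots\omega_1$ are good with probability at least $3/4$. On this event, each family contains exactly one of them. This proves the first inequality.

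The bounds on $a_w$, $Z_w$ and $|w|$ follow from the definitions. If $w$ and $wy$ lie in the same family, then $a_y\ge c$ in the first case and $\lambda^{|y|}/K\le Z_y\le C$ in the second. Hence $|y|\le C$, which bounds the overlap. □

Lemma 1 applies to both $\mu$ and $\pi$, since

$$\sum\mu_iZ_i^{-2}=\sum a_i^{1+2(\gamma-H)}<1,\qquad \sum\pi_iZ_i^{2-2\kappa}=\sum a_is_i^2<1 .$$

## 3. Stability of the Knots and Scaling Factors

In this section, we compare the distance between two FIFs with

$$\Delta(\xi,\xi')=|x-x'|^{H(\xi)}+|s-s'|^{\kappa(\xi)}.$$

We first show that a bounded smooth correction cannot hide either a rough FIF or a small translation of it. Let $J=[1/4,3/4]$, and let $\|g\|_*$ be the distance from $g$ to $\mathcal P$ in $L^2(J)$.

**Lemma 2.** *Let $\theta_0$ be rough, $K_1>0$, and $\mathcal F=\{f_{\theta_0}+G:[G]_\gamma\le K_1\}$.*

*(a) There is a smooth function $\psi$, supported in $J$ and orthogonal to $\mathcal P$, such that $\int F\psi\ge2$ for all $F\in\mathcal F$.*

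*(b) There is $\tau_0\in(0,1/8)$ such that, for every $\tau_1\in(0,\tau_0)$,*

$$\inf\{\|F(\cdot+\tau)-F\|_*:F\in\mathcal F,\ \tau_1\le|\tau|\le\tau_0\}>0 .$$

**Proof.** Subtracting the Taylor polynomial of $G$ at $0$, we write $\mathcal F=\mathcal F_0+\mathcal P$ with $\mathcal F_0$ convex and compact in $C[I]$. No $F\in\mathcal F$ agrees on $J$ with a polynomial of any degree. Otherwise $f_{\theta_0}$ would be $C^\gamma$ on some $I_w\subset J$, and then on $I$ by (5).

(a) The projection of $\mathcal F_0$ onto $\mathcal P^\perp\subset L^2(J)$ is compact and convex, and does not contain $0$. Its element $\psi_0$ of least norm satisfies $\int_JF\psi_0\ge\|\psi_0\|_2^2>0$ on $\mathcal F$. Smooth functions supported in $J$ and orthogonal to $\mathcal P$ are dense in $\mathcal P^\perp$. Approximate $\psi_0$ by one of them and multiply by a constant.

(b) By compactness, it suffices to show that $\|F(\cdot+\tau)-F\|_*\neq0$ for all $F\in\mathcal F_0$ and $0<|\tau|\le\tau_0$. If no such $\tau_0$ exists, there are $F_k\to F$ in $\mathcal F_0$ and nonzero $\tau_k\to0$ with $F_k(\cdot+\tau_k)-F_k\in\mathcal P$ on $J$. This difference equals $P_k(\cdot+\tau_k)-P_k$ for a polynomial $P_k$ of degree at most $r+1$. Then $F_k-P_k$ is $\tau_k$-periodic on $J$.

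Hence the finite differences of $F_k$ of order $r+2$ vanish whenever the nodes lie in $J$ and the step is a multiple of $\tau_k$. In the limit, all differences of $F$ of order $r+2$ vanish on $J$. So $F$ is a polynomial on $J$, a contradiction. □

**Theorem 1.** *Let $\theta_0\in\Xi\times B_R$ be rough. There are $c>0$ and a neighborhood $U$ of $\theta_0$ in $\Xi\times B_R$ such that*

$$\|f_\theta-f_{\theta'}\|_2\ge c\,\Delta(\xi,\xi')\qquad\text{for all }\theta,\theta'\in U. \tag{7}$$

**Proof.** Write $f=f_\theta$, $f'=f_{\theta'}$, $\eta=|x-x'|$ and $\delta=|s-s'|$, and assume that $\xi\ne\xi'$. The exponents and the good words are those of $\xi$, with $\lambda,K$ fixed so that Lemma 1 holds for $\mu$ and $\pi$ throughout $U$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $U$ shrinks to $\theta_0$.

Let $\bar a<1$ bound all spacings in $U$. By (4), we can fix $k$ such that

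$$|a_ja_1^kL_y(0)-a_j'(a_1')^kL_y'(0)|\le C(k+1)\bar a^k\eta\le\eta/2 \tag{8}$$

for all letters $j$ and words $y$. Call a word *admissible* if it consists of a good word preceded by at most $k+1$ letters. If $U$ is small, every suffix $y$ of an admissible word satisfies $Z_y\ge c\lambda^{|y|/2}$, whichever parameter in $U$ is used to compute $Z_y$. The corresponding term of (5) then has seminorm, and hence uniform distance from $\mathcal P$, at most $C\lambda^{-|y|/2}$. Each term is also continuous in the parameter.

Let $F_w^0$ be the function (5) for $\theta_0$. It follows that, for a fixed $K_1$ and uniformly over admissible $w$,

$$F_w^0\in\mathcal F,\qquad \operatorname{dist}_\infty(F_w-F_w^0,\mathcal P)=o(1),\qquad \operatorname{dist}_\infty(F_w'-F_w^0,\mathcal P)=o(1). \tag{9}$$

Take $\psi$ and $\tau_0$ from Lemma 2, and put $\varphi_w=(L_w')^{-1}\circ L_w$. Then

$$\varphi_w(t)-t=\frac{L_w(t)-L_w'(t)}{a_w'},\qquad f'(L_w(t))=s_w'F_w'(\varphi_w(t))\quad\text{if }\varphi_w(t)\in I. \tag{10}$$

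In each case below, we first fix a large number $M$ and then shrink $U$.

*Case 1: $\eta^H\ge\delta^\kappa$.* Choose $i$ with $|x_i-x_i'|=\eta$. Consider the words $w=(i+1)1^ky$ with $y\in W_1(M\eta)$. Since $|w|\le C\log(1/\eta)$ and $\delta\le\eta^{H/\kappa}$, we have $(\eta+\delta)|w|=o(1)$. Thus $a_w'/a_w$ and $s_w'/s_w$ are $1+o(1)$.

Now $L_w(0)=x_i+a_{i+1}a_1^kL_y(0)$, so (4) and (8) give

$$\eta/2\le|L_w(0)-L_w'(0)|\le C\eta .$$

Consequently $\varphi_w(t)=t+\tau_w+o(1)$ on $I$, where $c/M\le|\tau_w|\le C/M$. Fix $M$ with $C/M\le\tau_0$. By (9), (10), the compactness of $\mathcal F_0$ and Lemma 2(b),

$$\frac{\|(f-f')\circ L_w\|_2}{|s_w|}\ge\|F_w^0-F_w^0(\cdot+\tau_w)\|_*-o(1)\ge c .$$

The intervals $I_w$ have bounded overlap, so

$$\|f-f'\|_2^2\ge c\sum_wa_ws_w^2\ge c\sum_{y\in W_1(M\eta)}\mu_ya_y^{2H}\ge c\,\eta^{2H}.$$

*Case 2: $\eta^H<\delta^\kappa$.* We use only intervals that are long compared with the displacement of the knots. Let

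$$W=\{w\in W_2(M/\delta):a_w\ge M\eta/\delta\}.$$

To see that little weight is lost, we use the identity

$$\pi_w=\big(\mu_w^Ha_w^{1-H}\big)\,\big(Z_w^{2(\kappa-H)}a_w^{2H}\big)\,a_w^{2(1-H)(\gamma-H)} .$$

If $w\in W_2(M/\delta)\setminus W$, then $Z_w\le CM/\delta$ and $a_w<M\delta^{(\kappa-H)/H}$. So the second factor is bounded in terms of $M$, and the third is $o(1)$. The first factors have sum at most $1$ by Hölder's inequality. Hence, by Lemma 1,

$$\sum_{w\in W}\pi_w\ge\tfrac12 . \tag{11}$$

Choose $i$ with $|s_i-s_i'|=\delta$. Let $\Lambda_y(g)=\int(g\circ L_y)\psi$, and define $\Lambda_y'$ in the same way with $L_y'$. Let $w\in W$ and $y\in\{w,iw\}$. Since $\eta\le\delta$ and $|y|\le C\log(2M/\delta)$, the ratios $a_y'/a_y$ and $s_y'/s_y$ are again $1+o(1)$. By (4) and (10), $|\varphi_y(t)-t|\le C\delta/M$ on $I$.

Thus $\psi_y=(a_y'/a_y)\,\psi\circ\varphi_y^{-1}$ is supported in $I$, is orthogonal to $\mathcal P$, and satisfies $\|\psi_y-\psi\|_\infty\le C\delta/M$. A change of variable and (9) give

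$$|\Lambda_y(f')-\Lambda_y'(f')|=\Big|s_y'\int F_y'\,(\psi_y-\psi)\Big|\le C|s_w|\delta/M. \tag{12}$$

By (2) and Taylor's formula,

$$|\Lambda_{iw}(f)-s_i\Lambda_w(f)|=|\Lambda_w(q_i)|\le Ca_w^\gamma=C|s_w|/Z_w\le C|s_w|\delta/M .$$

The same bound holds for $|\Lambda_{iw}'(f')-s_i'\Lambda_w'(f')|$. Combining these two bounds with (12), we obtain

$$\Lambda_{iw}(f-f')-s_i'\Lambda_w(f-f')=(s_i-s_i')\Lambda_w(f)+O(|s_w|\delta/M),$$

with an implied constant independent of $M$. By (9) and Lemma 2(a), $|\Lambda_w(f)|\ge|s_w|$. Fix $M$ so that the remainder is at most $|s_w|\delta/2$. The Cauchy–Schwarz inequality gives

$$\|(f-f')\circ L_{iw}\|_2^2+\|(f-f')\circ L_w\|_2^2\ge c\,\delta^2s_w^2 .$$

Multiply by $a_w$ and sum over $W$. Bounded overlap and (11) yield

$$\|f-f'\|_2^2\ge c\,\delta^2\sum_{w\in W}\pi_wZ_w^{2-2\kappa}\ge c\,\delta^{2\kappa}.$$

In both cases we have bounded the larger term of $\Delta$, so (7) follows. □

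To show that both exponents are sharp, we need two approximations of $h=f-p$.

**Lemma 3.** *The following estimates hold uniformly on compact subsets of $\Xi\times B_R$.*

*(a) For $0<\eta<1$, we can write $h=h_1+h_2$, where $h_1$ is Lipschitz on $\mathbb R$ and vanishes outside $I$, $\|dh_1/dt\|_2\le C\eta^{H-1}$, and $\|h_2\|_2\le C\eta^H$.*

*(b) For $S>0$, there is $g\in C^\gamma(\mathbb R)$, vanishing outside $I$, with $\|g\|_\gamma\le CS$ and $\|h-g\|_2\le CS^{1-\kappa}$.*

**Proof.** (a) Let $\bar a=\max a_i$. The sets $E_j=\{w:\bar a^{j+1}<a_w\le\bar a^j\}$, $j\ge0$, are finite antichains, so $\sum_{E_j}\mu_w\le1$. Hence the part of (3) indexed by $E_j$ has $L^2$ norm at most $C\bar a^{jH}$, and its derivative has $L^2$ norm at most $C\bar a^{j(H-1)}$. Let $h_1$ be the sum of the parts with $\bar a^j>\eta$, and sum the two geometric series.

(b) Put $b=\kappa-1$. For each $z>0$ there is $v_z\in C^\gamma(\mathbb R)$ with $|v_z|\le|v|$ and

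$$\|v_z\|_\gamma\le Cz,\qquad\|v-v_z\|_2\le C\min\{1,z^{-3b/2}\}. \tag{13}$$

Indeed, take $v_z=0$ if $z<1$, and $v_z=v$ if $z\ge1$ and $\gamma=1$. In the remaining case, put $\ell=z^{-1/(\gamma-1)}/4$. Multiply $v$ by a standard cutoff that vanishes outside $[\ell/2,1-\ell/2]$ and equals $1$ on $[\ell,1-\ell]$. Since $v(0)=v(1)=0$, we get $\|v_z\|_\gamma\le C\ell^{1-\gamma}$ and $\|v-v_z\|_2\le C\ell^{3/2}$. Then (13) follows from (6).

Given $w$, choose $j\ge0$ so that the maximum of $Z_y$ over all prefixes $y$ of $w$, including the empty word and $w$ itself, lies in $[2^j,2^{j+1})$. Let $w_0$ be the shortest prefix with $Z_{w_0}\ge2^j$, and let $m=|w|-|w_0|$. Denote by $E_{j,m}$ the set of words with given $j$ and $m$. For fixed $j$ the words $w_0$ form an antichain, so their $\pi$-weights have sum at most $1$. Thus $E_{j,m}$ is an antichain, and

$$\sum_{w\in E_{j,m}}a_ws_w^2\le2^{-2jb}\rho^{2m}.$$

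Put $z(j,m)=(2^{-j}S)^{3/4}(m+1)^{-2}$ and

$$g=\sum_{j,m}\ \sum_{w\in E_{j,m}}s_w\,v_{z(j,m)}\circ L_w^{-1}.$$

The series converges uniformly, and only indices with $2^j\le S$ contribute. The terms of an inner sum have nonoverlapping supports and $C^\gamma$ norms at most $C2^jz(j,m)$. Therefore

$$\|g\|_\gamma\le C\sum_{2^j\le S}\sum_m2^jz(j,m)\le CS .$$

By (3) and (13),

$$\|h-g\|_2\le C\sum_m\rho^m(m+1)^{3b}\sum_j2^{-jb}\min\{1,(2^j/S)^{9b/8}\}\le CS^{-b}.\qquad\square$$

**Theorem 2.** *Let $\Xi_0\subset\Xi$ be compact, and let $R,\varepsilon>0$. There is $C$ such that, for all $(\xi,u)\in\Xi_0\times B_R$ and $\xi'\in\Xi_0$, some $u'$ with $\|u'-u\|_\gamma\le\varepsilon$ satisfies*

$$\|f_{\xi,u}-f_{\xi',u'}\|_2\le C\,\Delta(\xi,\xi').$$

**Proof.** Let $\eta=|x-x'|$ and $\delta=|s-s'|$. Take $g$ from Lemma 3(b) with $S=c\varepsilon/\delta$, or $g=0$ if $\delta=0$. Define

$$u'=u+\sum_i(s_i-s_i')\,g\circ L_i^{-1}.$$

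For small $c$ we have $\|u'-u\|_\gamma\le\varepsilon$, and $p$ is unchanged. Subtracting the equations for $h$ and $h'$ gives

$$(1-A')(h-h')=\sum_i(s_i-s_i')(h-g)\circ L_i^{-1}+\sum_is_i'\big(h\circ L_i^{-1}-h\circ(L_i')^{-1}\big).$$

The first sum has $L^2$ norm at most $C\delta^\kappa$. The second vanishes if $\eta=0$. Otherwise, split $h$ as in Lemma 3(a). The maps $L_i^{-1}$ and $(L_i')^{-1}$ have slopes at least $1$ and differ by at most $C\eta$ on $I$. Integrating the derivative of $h_1$ along the segment between them, we bound the norm of the second sum by

$$C\eta\|dh_1/dt\|_2+C\|h_2\|_2\le C\eta^H .$$

Since $(1-A')^{-1}$ is uniformly bounded on $L^2$, the theorem follows. □

## 4. Uniqueness of the Parameters

From now on $\Theta=\Xi_0\times B_R$, where $R>0$ and $\Xi_0\subset\Xi$ is compact and is the closure of its interior.

**Definition 2.** *A representation of $f$ is a parameter $\theta\in\Theta$ with $f_\theta=f$. A parameter $\theta$ is identifiable if it is rough and is the only representation of $f_\theta$.*

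Roughness alone does not give uniqueness. Take a FIF with two maps and with $u$ supported inside $(0,1)$. Substituting the equation $f=u+Af$ into one of its own terms shows that $f$ is generated both by $\{L_{11},L_{12},L_2\}$ and by $\{L_1,L_{21},L_{22}\}$. The next theorem shows that such behavior is exceptional.

**Theorem 3.** *If $\theta\in\Theta$ is rough, then $f_\theta$ has finitely many representations. The identifiable parameters form an open dense subset of $\Theta$.*

**Proof.** Since $\xi$ and $f$ determine $u$, Theorem 1 shows that $\theta\mapsto f_\theta$ is injective near each rough parameter. The representations of a rough FIF thus form a compact discrete set, which is finite.

*Openness.* If $f_\theta\in C^\gamma[I]$, then (2) gives $(|s_i|-a_i^\gamma)[f_\theta]_\gamma\le[q_i]_\gamma$. Since $\max_i(|s_i|-a_i^\gamma)\ge c$ on $\Xi_0$, we obtain

$$[f_\theta]_\gamma\le C\qquad\text{for all }\theta\in\Theta\text{ that are not rough}. \tag{14}$$

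Hence the rough parameters form an open set. Suppose that $\theta_k$ tends to an identifiable $\theta$, and that $f_{\theta_k'}=f_{\theta_k}$ with $\theta_k'\in\Theta$. Compactness gives $\theta_k'\to\theta$, and local injectivity gives $\theta_k'=\theta_k$ for large $k$. This proves openness.

*A necessary condition for self-similarity.* Fix $\xi$, an increasing affine map $L:I\to I$, and a number $\varsigma\ne0$. We claim that if

$$[f_{\xi,u}\circ L-\varsigma f_{\xi,u}]_\gamma\le C\|u\|_\gamma\qquad\text{for all }u\in C^\gamma[I], \tag{15}$$

then $L\circ L_w=L_y$ for some words $w,y$.

Choose $z\in(0,1)$ at which distinct maps from the countable family $\{L_w,L\circ L_w\}$ take distinct values. Let $\Phi\neq0$ be smooth and supported in $[-1,1]$. For small $\varepsilon$, let $f_\varepsilon$ be the fractal perturbation of $\Phi((\cdot-z)/\varepsilon)$. Each level of (3) has finitely many terms, and level $k$ is bounded by $C\rho^k$. Hence, for $t_0\in(0,1)$,

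$$f_\varepsilon(t_0+\varepsilon t)\longrightarrow\sum_{y:\,L_y(z)=t_0}s_y\Phi(t/a_y)\qquad(\varepsilon\to0),$$

uniformly for bounded $t$. If the claim fails, then for every $w$,

$$(f_\varepsilon\circ L-\varsigma f_\varepsilon)(L_w(z)+\varepsilon t)\longrightarrow-\varsigma s_w\Phi(t/a_w).$$

By (15), the left side has $\gamma$-seminorm at most $C$ on $[-1,1]$, with $C$ independent of $w$. So $Z_w$ is bounded, which is false because some $Z_i>1$. This proves the claim. Applied to $f_\varepsilon(L_w(z)+\varepsilon t)$, the same argument shows that $[f_{\xi,u}]_\gamma\le C\|u\|_\gamma$ cannot hold for all $u$.

*Density.* Every nonempty open subset of $\Theta$ contains a set $\{\xi\}\times V$, where $x_1,\dots,x_{N-1}$ are algebraically independent over $\mathbb Q$ and $V$ is an open ball of the Banach space $C^\gamma[I]$. By (14), linearity and the last observation, this set contains a rough parameter. After shrinking $V$, all its points are rough.

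Suppose that none of them is identifiable. Then each $f_{\xi,u}$, $u\in V$, has a second representation $\theta'$. Its knots satisfy $x'\ne x$. Indeed, if $x'=x$, then (2) gives $(s_i-s_i')f_{\xi,u}\in C^\gamma[I]$, so $s'=s$ and $u'=u$.

The set of rough $\theta'\in\Theta$ with $x'\neq x$ is a countable union of compact sets, on each of which (7) holds. For each of these sets, the $u\in V$ for which $f_{\xi,u}$ has a representation in it form a closed subset of $V$. By Baire's theorem, we may shrink $V$ so that one compact set serves for all $u\in V$. Call the resulting representation $\theta'(u)$. With $H_+=\max_{\Xi_0}H<1$, inequality (7) gives

$$|x'(u_1)-x'(u_2)|\le C\|u_1-u_2\|_\gamma^{1/H_+}.$$

The exponent exceeds $1$, so $x'$ is constant on $V$.

In the vector space $C[I]/C^\gamma[I]$, the class of $f_{\xi,u}$ is a nonzero eigenvector of $g\mapsto g\circ L_j'$, with eigenvalue $s_j'(u)$. The midpoint of two eigenvectors with different eigenvalues is not an eigenvector. Hence $s_j'$ is also constant on $V$. By (2) and linearity, (15) holds with $L=L_j'$ and $\varsigma=s_j'$. The claim now gives words $w_j,y_j$ with

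$$L_j'=L_{y_j}\circ L_{w_j}^{-1},\qquad j=1,\dots,N. \tag{16}$$

The coefficients of the maps on the right are rational functions of $x$ over $\mathbb Q$. The relations $L_1'(0)=0$, $L_j'(1)=L_{j+1}'(0)$ and $L_N'(1)=1$ hold at an algebraically independent point. They therefore hold for these maps at every knot vector.

Evaluate them at equally spaced knots. The $N$ slopes are then integer powers of $N$ with sum $1$, so all of them equal $1/N$. Thus $L_{y_j}=L_{jw_j}$ at equally spaced knots, which forces $y_j=jw_j$. Returning to (16), we get $L_j'=L_j$ for all $j$. This contradicts $x'\ne x$. □

In particular, every rough parameter $(\xi,u)$ is identifiable when $\Xi_0$ is a sufficiently small neighborhood of $\xi$.

## 5. Refinement of the Nadaraya–Watson Estimator

Let $(T_j,Y_j)$, $j=1,\dots,n$, be independent and identically distributed, with $T_j$ uniform on $I$ and

$$Y_j=f_\theta(T_j)+e_j,\qquad \mathbf E[e_j\mid T_j]=0,\qquad\mathbf E[e_j^2\mid T_j]\le\sigma^2. \tag{17}$$

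Here $N,\gamma,\sigma$ and $\Theta$ are known, and $\theta\in\Theta$ is unknown. We split the sample into two halves.

For fixed $\xi$, the FIFs form a convex set. We can therefore compare two values of $\xi$ by a single linear statistic, without having to estimate $u$ accurately. The link between moduli of continuity and rates follows the ideas of Donoho and Liu [15]. Selection by pairwise tests is due to Le Cam and Birgé (see [16]), and the median of means goes back to [17].

**Lemma 4.** *Let $\mathcal K,\mathcal K'\subset L^2(I)$ be nonempty compact convex sets at distance $d\le1$. There is a test, based on the second half of the sample, that selects one of them and has the following property. If $f_\theta$ is within $d/4$ of either set, then the other is selected with probability at most $2\exp(-cnd^2)$. The constant $c$ depends only on $\Theta$ and $\sigma$.*

**Proof.** We may assume that $nd^2$ exceeds a large constant, since otherwise the bound is trivial for small $c$. Let $g\in\mathcal K$ and $g'\in\mathcal K'$ be nearest points, and put $\phi=(g'-g)/d$. By convexity, $\langle\cdot,\phi\rangle$ is at most $\langle g,\phi\rangle$ on $\mathcal K$ and at least $\langle g,\phi\rangle+d$ on $\mathcal K'$.

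The variable $Y_j\phi(T_j)$ has mean $\langle f_\theta,\phi\rangle$ and variance at most $Q=1+\sigma^2+\sup_\Theta\|f_\theta\|_\infty^2$. Form $k\ge cnd^2$ disjoint blocks of size $\lceil128Q/d^2\rceil$. Each block average has error at least $d/4$ with probability at most $1/8$. Their median has such an error with probability at most $2^k8^{-k/2}=2^{-k/2}$. Select $\mathcal K$ if the median is below $\langle g,\phi\rangle+d/2$, and $\mathcal K'$ otherwise. □

For $n\ge8$, we construct the estimator in three steps, making all choices measurably.

1. From the first half of the sample, compute the Nadaraya–Watson estimator $\hat m$ with kernel $\chi_{[-1,1]}$ and bandwidth $n^{-1/2}$, where $0/0=0$. Let $\tilde\theta=(\tilde\xi,\tilde u)$ minimize $\|f_{\theta'}-\hat m\|_2$ over $\theta'\in\Theta$. Define the norm
$$|(x,s)|_n=\max\{n^{1/(2H(\tilde\xi))}|x|,\ n^{1/(2\kappa(\tilde\xi))}|s|\}.$$

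2. Let $\mathcal G$ be a maximal $1$-separated subset, for this norm, of $\{\zeta\in\Xi_0:|\zeta-\tilde\xi|\le1/\log n\}$. For $\zeta\in\mathcal G$, form the compact convex set
$$\mathcal K_\zeta=\{f_{\zeta,u}:u\in B_{R+1},\ \|f_{\zeta,u}-\hat m\|_2\le1/\log n\}.$$
Discard $\zeta$ if this set is empty. If no point remains, put $\hat\xi=\tilde\xi$.

3. Apply Lemma 4 once to each pair of remaining sets, and say that the selected point beats the other. Let $\varrho(\zeta)$ be the largest value of $|\zeta-\zeta'|_n$ over all $\zeta'$ that beat $\zeta$, or $0$ if there are none. Let $\hat\xi=(\hat x,\hat s)$ minimize $\varrho$.

We measure the error by

$$\operatorname{err}_n(\xi)=\max\{n^{1/(2H(\xi))}|\hat x-x|,\ n^{1/(2\kappa(\xi))}|\hat s-s|\}.$$

**Theorem 4.** *Assume (17). For every compact set $\Theta_1$ of identifiable parameters,*

$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\theta\in\Theta_1}\mathbf P_\theta\big(\operatorname{err}_n(\xi)>M\big)=0 .$$

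*For every fixed rough $\theta\in\Theta$, if $(\xi^1,u^1),\dots,(\xi^m,u^m)$ are the representations of $f_\theta$, then $\min_l\operatorname{err}_n(\xi^l)$ is bounded in probability.*

**Proof.** Fix a rough $\theta_0$ and put $f_0=f_{\theta_0}$. Let $U^l$ be the neighborhood given by Theorem 1, with radius $R+1$, at the representation $(\xi^l,u^l)$ of $f_0$. By compactness, and because $\xi$ and $f$ determine $u$, there is $\varepsilon_1>0$ such that

$$\theta'\in\Xi_0\times B_{R+1},\quad|\xi'-\xi^l|<\varepsilon_1,\quad\|f_{\theta'}-f_0\|_2<\varepsilon_1\quad\Longrightarrow\quad\theta'\in U^l .$$

There is also $\varepsilon_2\in(0,\varepsilon_1/2)$ such that every $\theta'\in\Theta$ with $\|f_{\theta'}-f_0\|_2<\varepsilon_2$ satisfies $|\xi'-\xi^l|<\varepsilon_1/2$ for some $l$.

We treat two situations together. In the first, the regression function is $f=f_0$. In the second, $\theta_0$ is identifiable and $f=f_\theta$ for any $\theta\in\Theta$ with $\|f-f_0\|_2<\varepsilon_2/2$. Our bounds are uniform in the second situation, so the statement for $\Theta_1$ will follow by a finite covering.

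Let $B$ be the number of first-half design points within $n^{-1/2}$ of $t$. Given the design, and if $B>0$, the estimator $\hat m(t)$ has bias at most $Cn^{-\beta/2}$ and variance at most $\sigma^2/B$. Since $B$ is binomial with mean at least $c\sqrt n$, we have $\mathbf E[1/(B+1)]\le Cn^{-1/2}$. This also bounds $\mathbf P(B=0)$, and so $\mathbf E\|\hat m-f\|_2^2\le Cn^{-\beta}$. Thus $\|\hat m-f\|_2\le n^{-\beta/4}$ with probability tending to one. We condition on a first half with this property and take $n$ large.

Then $\|f_{\tilde\theta}-f\|_2\le2n^{-\beta/4}$. Hence, for some $l$, the set $U^l$ contains $\tilde\theta$ and every parameter occurring in the sets $\mathcal K_\zeta$. In both situations, $U^l$ also contains a representation $(\xi,u)$ of $f$. Theorem 1 gives $|\tilde\xi-\xi|\le Cn^{-c}\le1/\log n$. So there is $\zeta^*\in\mathcal G$ with $|\zeta^*-\xi|_n\le1$.

The functions $H$ and $\kappa$ are Lipschitz on $\Xi_0$. Therefore $n^{1/(2H)}$ and $n^{1/(2\kappa)}$ vary by at most a constant factor within distance $1/\log n$ of $\tilde\xi$. In particular, $\Delta(\xi,\zeta^*)\le Cn^{-1/2}$. Theorem 2 with $\varepsilon=1$ shows that $\mathcal K_{\zeta^*}$ is nonempty and that

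$$\operatorname{dist}(f,\mathcal K_{\zeta^*})\le Cn^{-1/2}.$$

Put $H_-=\min_{\Xi_0}H$. For every other remaining $\zeta$, Theorem 1 gives

$$\operatorname{dist}(\mathcal K_\zeta,\mathcal K_{\zeta^*})\ge c\,n^{-1/2}|\zeta-\zeta^*|_n^{H_-}.$$

For large $M$, the hypothesis of Lemma 4 thus holds whenever $|\zeta-\zeta^*|_n>M$. At most $Cj^{2N-1}$ points of $\mathcal G$ satisfy $|\zeta-\zeta^*|_n\le j+1$. Hence the conditional probability that $\varrho(\zeta^*)>M$ is at most

$$C\sum_{j\ge\lfloor M\rfloor}j^{2N-1}\exp(-cj^{2H_-}),$$

which tends to zero as $M\to\infty$.

If $\hat\xi\ne\zeta^*$, one of these two points beats the other. So $|\hat\xi-\zeta^*|_n\le\max\{\varrho(\hat\xi),\varrho(\zeta^*)\}=\varrho(\zeta^*)$. It follows that $\operatorname{err}_n(\xi)\le C(1+\varrho(\zeta^*))$, which proves the theorem. □

Neither rate can be improved, for any coordinate and on any open set of parameters.

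**Theorem 5.** *Suppose that the errors in (17) are $N(0,\sigma^2)$, $\sigma>0$, and independent of the design. For every nonempty open $V\subset\Theta$ there is $c>0$ such that, for all large $n$, all $1\le i\le N-1$ and $1\le j\le N$, and all estimators $\check x_i$ and $\check s_j$,*

$$\sup_{\theta\in V}\mathbf P_\theta\big(|\check x_i-x_i|\ge cn^{-1/(2H(\xi))}\big)\ge\tfrac14,\qquad\sup_{\theta\in V}\mathbf P_\theta\big(|\check s_j-s_j|\ge cn^{-1/(2\kappa(\xi))}\big)\ge\tfrac14 .$$

**Proof.** Choose $\theta\in V$ with $\xi$ interior to $\Xi_0$ and $\|u\|_\gamma<R$. Obtain $\xi'$ by adding $c_1n^{-1/(2H)}$ to $x_i$, or $c_1n^{-1/(2\kappa)}$ to $s_j$. Apply Theorem 2 with a small fixed $\varepsilon$, and then take $c_1$ small. For large $n$, we get $\theta'\in V$ with $\|f_\theta-f_{\theta'}\|_2^2\le\sigma^2/n$.

The Kullback–Leibler divergence between the two laws of the sample is $n\|f_\theta-f_{\theta'}\|_2^2/(2\sigma^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So, under one of the two laws, any estimator misses by at least half the added amount with probability at least $1/4$. The ratio of the rates at $\xi$ and $\xi'$ tends to $1$, and we may take $c=c_1/3$. □

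Suppose now that $\sum|s_i|>1$ on $\Xi_0$, and define $D(\xi)\in(1,2)$ by $\sum|s_i|a_i^{D-1}=1$. This is the classical formula for the box dimension (see [18,19]). We include a short check that it applies to every rough parameter.

**Corollary 1.** *Assume that $\sum|s_i|>1$ on $\Xi_0$. For rough $\theta$, the graph of $f_\theta$ has box dimension $D(\xi)$. Under (17), $n^{1/(2\kappa(\xi))}|D(\hat\xi)-D(\xi)|$ is bounded in probability, uniformly on compact sets of identifiable parameters. For Gaussian errors, the second lower bound of Theorem 5 holds with $D(\xi)$ in place of $s_j$.*

**Proof.** The function $D$ is smooth and $\partial D/\partial s_j\ne0$. The statistical assertions therefore follow from Theorem 4 and the proof of Theorem 5.

For the dimension, let $O(\ell)$ be the sum of the oscillations of $f_\theta$ over a grid of mesh $\ell$. It suffices to show that $O(\ell)$ is of order $\ell^{1-D}$. The probability vector $\nu_i=|s_i|a_i^{D-1}$ satisfies $\sum\nu_i/Z_i=\sum a_i^{D-1+\gamma}<1$, so Lemma 1 applies to it. By (5) and Lemma 2(a), the oscillation on $I_w$ is at least $c|s_w|$ for good $w$. Hence $O(\ell)\ge c\sum_{W_1(\ell)}|s_w|\ge c\ell^{1-D}$.

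Conversely, the antichains in the proof of Lemma 3(a) satisfy $\sum_{E_j}|s_w|\le C\bar a^{j(1-D)}$. So the terms of (3) with $a_w>\ell$ have total variation at most $C\ell^{1-D}$. The remainder is $\sum s_w\,h\circ L_w^{-1}$ over an antichain with $c\ell\le a_w\le\ell$. It contributes at most $C\sum|s_w|\le C\ell^{1-D}$. □

**Example 1.** Let $a_i=1/N$ and $|s_i|=N^{-H}$ with $0<H<1$. Then $D=2-H$ and $\kappa=\gamma/(\gamma-H)$. At an identifiable parameter of this form, the rates are

$$n^{-1/(2H)}\ \text{ for the knots},\qquad n^{-(\gamma-H)/(2\gamma)}\ \text{ for the scaling factors and the dimension}.$$

If $D>3/2$, the error in the knots is of smaller order than the average distance $1/n$ between design points, although the noise level is fixed.

**Example 2.** The example in [2] uses ten equal subintervals and

$$s=(0.02,-0.03,0.08,-0.16,0.05,-0.26,-0.36,-0.06,-0.14,0.06).$$

Here $\sum s_i^2/a_i=2.598$ and $\sum|s_i|=1.22$, so $H\approx0.79$ and $D\approx1.09$. For $\gamma=2$, equation (1) gives $\kappa\approx1.55$. If data follow (17) with an identifiable parameter having these values, the rates are about $n^{-0.63}$ for the knots and $n^{-0.32}$ for the scaling factors and the dimension.

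## 6. Conclusions

For rough FIFs with nonzero scaling factors and $\sum s_i^2/a_i>1$, the two exponents in (1) govern the inverse problem. They give its exact local modulus of stability and, on an open dense set of parameters, the minimax rates for the knots and scaling factors. The two rates lie on opposite sides of $n^{-1/2}$ for different reasons. Moving a knot displaces fine oscillations throughout the graph, and no smooth change of $u$ can undo this. A change in a scaling factor can be absorbed by $u$ at all coarse scales, so that only the fine scales reveal it.

We have assumed that the regression function belongs to the model, that $N$ and $\gamma$ are known, that the maps $L_i$ are affine, and that the design is uniformly random. We make no claim about the computational cost of the estimator. Fixed designs, adaptation to $\gamma$, and nonlinear maps $L_i$ remain to be studied.
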